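# Securing Federated Learning Against Any Coalition with Vanishing Upload Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted server can compute any aggregate from short, compressed client messages. Known methods that remove this trust unconditionally, against arbitrary coalitions, make every client upload a share as long as the aggregate itself. We show that interaction removes this cost.

Given correlated randomness distributed in advance, any aggregation rule on the $b$-bit messages of $K$ clients can be evaluated with statistical security against the server and any set of clients. Each client uploads $O(b\log K)+\mathrm{polylog}\,K$ bits, whatever the length of the output. If the rule is $\varepsilon$-differentially private, the upload is $b+O(\varepsilon\log K)+\mathrm{polylog}\,K$ bits. For federated averaging, this gives the optimal privacy–utility–communication trade-off of a trusted server, with a relative upload overhead that vanishes at high accuracy. We also determine the price of limited interaction to within one round: with $R$ rounds the worst-case overhead lies between $K^{1/R}$ and $K^{1/(R-1)}$, up to logarithmic factors. The correlated randomness we use has exponential size.

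## 1 Introduction

In federated learning (FL), clients keep their data and send model updates to a server that aggregates them [1]. Updates reveal a great deal about the data, so they are protected by randomization, encryption, secret sharing or compression. The cost of protection is paid in *privacy leakage*, *utility loss* and *efficiency reduction*.

Zhang, Kang, Chen, Fan and Yang [2] asked whether one mechanism can make all three negligible at once. Their No-Free-Lunch theorem says no, under two assumptions on the mechanism. Secret sharing falls outside these assumptions. It loses no utility and reveals only the aggregate, and [2] leaves its efficiency unanalysed. Their question therefore comes down to the following one:

*Must secret sharing cost much more communication than trusting the server?*

The available evidence suggested that it must. Secure aggregation of a histogram on $m$ bins needs $\Omega(K\log m)$ bits per client, although an item has only $\log m$ bits [3]. Secure aggregation of $m$-dimensional updates needs $\Omega(m)$ bits per client [4], although a trusted server needs far fewer [5]. For general rules, the one-time truth table protocol [6] has each client upload its message and then a share of the whole output. In each case, *every client pays for the entire output*.

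We show that no client has to. Our contributions are as follows.

- **A Free Lunch theorem (Theorem 4.3).** Every aggregation rule can be evaluated with unconditional security against the server and any set of clients, at an upload cost independent of the output length. With $O(\log K)$ rounds, the extra upload is $O(\xi\log K+\log^2K\log(K/\delta))$ bits. Here $\delta$ is the statistical error and $\xi$ bounds the influence of one client. One may take $\xi=b$ for every rule on $b$-bit messages, and $\xi=O(\varepsilon)$ for every $\varepsilon$-differentially private rule.
- **A nearly matching bound on rounds (Theorem 4.4).** With $R$ rounds, an overhead of order $K^{1/R}$ is unavoidable, even with unlimited correlated randomness. Thus $\Theta(\log K/\log\log K)$ rounds are necessary and sufficient for polylogarithmic overhead in general.
- **Applications (Section 5).** Histograms and shuffling need only polylogarithmic upload. For federated averaging, leakage, error and relative upload overhead can tend to zero together, with the first two optimal up to constants.

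The theorem concerns online upload by semi-honest clients. Like [6], it uses a data-independent setup of exponential size. Clients also receive a broadcast whose length is at most the total upload. It is a result on what is possible, and we do not offer the protocol as a practical one.

## 2 Related Work

### 2.1 Protection Mechanisms in Federated Learning

Secure aggregation [7] reveals only the sum of the clients' vectors. Correlated noise [8] plays a similar role over the reals. Optimal rates for interactive secure summation are studied in [9]. In these settings a client's input is as long as the output, so the loss we address does not arise.

The closest work is that of Ishai, Kushilevitz, Meldgaard, Orlandi and Paskin-Cherniavsky [6]. A dealer secret-shares a shifted truth table, the clients publish masked inputs, and then they open one cell. For an $L$-bit output, each client uploads $b+L$ bits. If $h$ clients are guaranteed to be honest, ramp sharing [10] reduces this to about $b+L/h$. That gives nothing against arbitrary coalitions, which is the case treated here. To our knowledge, $b+L$ was the best general bound for this case. Our protocol keeps the first step of [6] and replaces the opening of the cell.

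Under computational assumptions, short online messages are possible even in one round [11, 12]. Without such assumptions or setup, general secure computation is impossible against a colluding majority [13].

### 2.2 Privacy-Utility-Efficiency Trade-off

The framework of [2] builds on the privacy–utility theorem of [14]. Chen et al. [3, 4] prove the lower bounds quoted above. In their models a client masks its message without seeing the messages of the others, and this is the restriction we remove.

Chen, Song, Özgür and Kairouz [5] find the optimal trade-off for a trusted server or shuffler, by keeping secret which coordinates each client reports. Asi et al. [15] obtain similar savings from two non-colluding servers and pseudorandom generators. Lower bounds for secure computation with preprocessing [16, 17] concern total point-to-point traffic. That includes the bits a party receives, so they do not limit upload alone.

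Several ingredients of our proofs are borrowed:

- Non-signaling distributions go back to [18].
- Sub-non-signaling strategies [19] were converted into non-signaling ones by Holden and Kalai [20], with a loss that depends exponentially on the number of players. Lemma 4.1 is in this spirit. Its new feature is that the exponent is governed by a secret-sharing parameter, which can be far smaller than the number of players.
- Sending a sample as an index into a random list is standard in channel simulation [21, 22]. We pick the index with the exponential mechanism [23].
- The lower bound is a round elimination argument in the sense of [24].

## 3 A Framework for Protected Aggregation

### 3.1 Notation

There are $K\ge2$ clients, indexed by $[K]$, and a server, indexed by $0$. For a tuple $y$ and a set $E$, we write $y_E=(y_k)_{k\in E}$. Logarithms are in base 2. We write $\mathrm{TV}$ for total variation distance, $\mathrm{JS}$ for Jensen–Shannon divergence, and $h(\cdot)$ for binary entropy.

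### 3.2 Unprotected Schemes and Protection Mechanisms

In an **unprotected scheme**, client $k$ holds data $D_k$. It may also hold a finite random seed $\sigma_k$, which it shares with a trusted server. From these and its private coins, it computes a message $w_k\in\{0,1\}^b$. We call $y_k=(\sigma_k,w_k)$ its *report*. The trusted server releases a sample $O$ from a distribution $P_y$. The family $P=(P_y)$ is the **aggregator**.

The output space is arbitrary. The messages may be model updates, as in horizontal FL, or embeddings and labels, as in vertical FL.

**Definition 3.1 (Bounded aggregator).** An aggregator is *$\xi$-bounded* if there are probability distributions $P_y^E$, for $E\subseteq[K]$, such that $P_y^\emptyset=P_y$, the distribution $P_y^E$ does not depend on $y_E$, and
$$P_y^E\le 2^{\xi}\,P_y^{E\cup\{k\}}\qquad\text{for all }y,E,k.$$

**Remark.** Three cases will be useful.

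1. Every aggregator without seeds is $b$-bounded. Let $P^E_y$ be the average of $P_y$ over uniform $y_E$.
2. An aggregator that is $\varepsilon$-differentially private in the reports is $(\varepsilon\log e)$-bounded. Replace $y_E$ by default reports.
3. Take a product prior of full support. Suppose that the posterior of each report, given the output and the other reports, never exceeds $2^\xi$ times its prior. Averaging over this prior shows that the aggregator is $\xi$-bounded. So $\xi$ is a one-sided form of the maximum leakage parameter of [2].

A **protection mechanism** replaces the trusted server by a protocol. Before the data exist, a dealer distributes correlated keys $Z_0,\dots,Z_K$. The key $Z_k$ contains the seed $\sigma_k$, and all protocol coins are counted as part of the keys. In each round, every client uploads a string of prescribed length, computed from its key, its report and what it has received. The server then replies. Finally the server outputs $\hat O$.

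The view $V_C$ of a coalition $C\subseteq[K]$ consists of $Z_0$, $Z_C$, $y_C$ and all transmitted messages. Thus the server belongs to every coalition.

**Definition 3.2 (Security).** The mechanism is *$\delta$-secure* if, for every $C\subseteq[K]$, there is a randomized map $\mathrm{Sim}_C$ such that, for every tuple of reports $y$,
$$\mathrm{TV}\big((V_C,\hat O),\ (\mathrm{Sim}_C(y_C,O),O)\big)\le\delta,\qquad O\sim P_y.$$

### 3.3 Privacy Leakage, Utility Loss and Efficiency Reduction

**Definition 3.3.** Fix a coalition $C$, a client $k\notin C$, a prior on $D_k$, and the data of the other clients.

- The *privacy leakage* of an observation $V$ is
$$\epsilon_p(V)=\sqrt{\mathbb E_V\,\mathrm{JS}(P_{D_k|V}\,\|\,P_{D_k})}.$$
- For a utility function $U$ with values in $[0,1]$, the *utility loss* is $\epsilon_u=\mathbb E\,U(O)-\mathbb E\,U(\hat O)$.
- The *efficiency reduction* $\epsilon_e$ is the average number of bits uploaded per client, minus $b$.

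These follow [2], except that we average after taking the divergence. Averaging true posteriors first would simply return the prior.

Even a trusted server reveals $(y_C,O)$ to the coalition. A secure mechanism reveals essentially nothing more. The proof is in Appendix A.

**Lemma 3.4.** A $\delta$-secure mechanism satisfies
$$\epsilon_p(V_C)\le\epsilon_p(y_C,O)+2\sqrt\delta,\qquad |\epsilon_u|\le\delta.$$
If $(y_C,O)$ is $(\varepsilon,\delta_0)$-differentially private in $D_k$, then $V_C$ is $(\varepsilon,\delta_0+(1+e^\varepsilon)\delta)$-differentially private in $D_k$.

It remains to ask how small $\epsilon_e$ can be for a secure mechanism.

## 4 The Free Lunch Theorem in Federated Learning

Suppose that we modified the protocol of [6] so that each client held only a short piece of each table cell. Then $K-1$ clients would see almost the whole table. They would learn how it depends on the masked message of the last client, and so recover that client's mask.

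We prevent this by hiding the true content of each cell in a list of decoys. The length of the list will not depend on the length of the output. The clients then only have to announce a position in the list. That is an aggregation problem with a shorter output, and we solve it recursively.

### 4.1 Hiding a Sharing Among Decoys

A **sharing scheme of gap $j$** maps a secret $o$ to random shares $(s_0,\dots,s_K)$ with two properties. All shares together determine $o$. For every $F\subseteq[K]$ with $|F|\ge j$, the distribution of the shares outside $F$ does not depend on $o$. We use two such schemes.

- *Gap $K+1$.* Put $s_0=o$, and give the clients empty shares.
- *Gap $j\le K$* [10]. Let $\mathbb F$ be a field with $2^\ell\ge K$ elements. Let $H$ be a $j\times K$ Vandermonde matrix on distinct points. To share $o\in\mathbb F^j$, choose $(s_1,\dots,s_K)$ uniformly subject to $Hs=o$, and leave $s_0$ empty. Any $j$ columns of $H$ are independent, so any $K-j$ shares are uniform. A secret of $j\ell$ bits costs each client $\ell$ bits.

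A **box** is a family of distributions $Q_y$ on tuples $(z_0,\dots,z_K)$. It is **non-signaling** if, for every client $k$, the distribution of the tuple with $z_k$ deleted does not depend on $y_k$. Changing one report at a time shows that the distribution of $(z_0,z_C)$ then depends only on $y_C$, for every $C$.

The next lemma is the main step. It embeds a sharing of any aggregator's output in a non-signaling box.

**Lemma 4.1.** Let $P$ be $\xi$-bounded. Fix a sharing scheme of gap $j$ for its output, and put $A=2^{\xi+1}K$. There is a non-signaling box $Q$ that gives the server a share and gives each client either a share or a flag $\bot$. There is also a number
$$p\ge (KA)^{-(j-1)},$$
independent of $y$, such that the set $F$ of flagged clients satisfies:

1. $\Pr[F=\emptyset]=p$. Given $F=\emptyset$, the tuple is distributed as a sharing of a sample from $P_y$.
2. $\mathbb E\,\tau^{|F|}\le p\,e^{KA\tau}$ for every $\tau>0$.

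It matters that the box is *exactly* non-signaling. A coalition will hold exponentially many samples from it, and would detect any small dependence.

### 4.2 Replacing the Output by a Pointer

Draw a list $z$ of $N$ independent entries from $Q_y$. Party $k$'s *column* consists of its components of these entries. Let $F_i$ be the flagged set of entry $i$. Define the **selector**
$$P'_z(i)=\frac{\tau^{|F_i|}}{\sum_{i'=1}^N\tau^{|F_{i'}|}},\qquad i\in[N].$$
This is itself an aggregator, whose $k$-th report is the column of client $k$.

**Lemma 4.2.** Let $0<\eta<1$, $\tau=\eta/(2KA)$ and $N\ge 1/(p\eta^2)$.

1. The selector is $\xi'$-bounded, where $\xi'=\xi+\log(4K^2/\eta)$.
2. The following two distributions of $(z,i)$ are within total variation distance $4\eta$.
   - *Selected:* draw $z\sim Q_y^{\otimes N}$, and then $i\sim P'_z$.
   - *Planted:* draw $i$ uniformly. Let entry $i$ be a sharing of a sample from $P_y$, and draw the other entries independently from $Q_y$.

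Both lemmas are proved in Appendix B.

### 4.3 Trade-off between Privacy, Utility and Efficiency

With gap $j$, a pointer has about $j(\xi'+\log K)$ bits. Sharing it with gap $j/2$ costs each client only $O(\xi'+\log K)$ bits. We keep reducing the gap until it equals 1, where sharing is already non-signaling. The complete analysis is in Appendix C.

**Theorem 4.3 (Free Lunch theorem).** Let $1\le T\le\lceil\log K\rceil$ and $0<\delta<1$, and put $\lambda=\log(16K^2T/\delta)$. Every unprotected scheme with a $\xi$-bounded aggregator has a $\delta$-secure protection mechanism with $T+1$ rounds. Every client uploads $b+\epsilon_e$ bits, where
$$\epsilon_e\le T\,\lceil K^{1/T}\rceil\,(\xi+2T\lambda).$$
In particular, $T=\lceil\log K\rceil$ gives
$$\epsilon_p(V_C)\le\epsilon_p(y_C,O)+2\sqrt\delta,\qquad|\epsilon_u|\le\delta,\qquad\epsilon_e=O\big(\xi\log K+\log^2K\,\log(K/\delta)\big).$$
The server broadcasts at most $K(b+\epsilon_e)$ bits. Each key contains at most $(T+1)2^{K(b+\epsilon_e)}$ table entries.

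**Remark.** The bound on $\epsilon_e$ does not involve the output space, which may be continuous. It involves $b$ only through $\xi$. There is no conflict with [2], whose assumptions exclude mechanisms that preserve the output distribution.

### 4.4 Trade-off between Efficiency and Interaction

The factor $K^{1/T}$ cannot be removed. Call an aggregator without seeds *symmetric* if $P_y$ is unchanged by permutations of the reports.

**Theorem 4.4.** Let $P$ be symmetric. Let $Y_1,\dots,Y_K\in\{0,1\}^b$ be independent and identically distributed, and let $O\sim P_Y$. For $\delta\le1/4$, every $\delta$-secure mechanism with $R$ rounds satisfies
$$b+\epsilon_e\ \ge\ \lfloor K^{1/R}\rfloor\left(\frac{I(Y;O)}{K}-(R+1)\big(2\delta b+h(2\delta)\big)\right).$$
This holds for keys and server replies of any length.

The proof, in Appendix D, removes the rounds one at a time. Each removal shrinks the set of honest clients by a factor of $K^{1/R}$.

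## 5 Applications

Put $\Delta=\log^2K\,\log(K/\delta)$. Table 1 lists the consequences of Theorem 4.3 with $O(\log K)$ rounds. The proofs are in Appendix E.

**Table 1.** Upload per client, with unconditional security against any coalition.

| Task | Trusted server | Earlier protocols | This work |
|---|---|---|---|
| Any rule with $L$-bit output | $b$ | $b+L$ [6] | $O(b\log K+\Delta)$ |
| Any $\varepsilon$-private rule | $b$ | $b+L$ [6] | $b+O(\varepsilon\log K+\Delta)$ |
| Histogram, $m\gg K$ bins | $\log m$ | $\Theta(K\log m)$ [3] | $O(\log m\log K+\Delta)$ |
| Averaging in $[-1,1]^m$, error $3u$ | $b=m/(Ku)$ | $\tilde\Theta(m)$ [4] | $b+O(\sqrt u\,b\log K+\Delta)$ |

### 5.1 Randomization Mechanism

For a differentially private aggregator, the overhead is additive. It depends on neither the message length nor the model size.

**Theorem 5.1.** Every $\varepsilon$-differentially private aggregator has a $\delta$-secure mechanism with $\epsilon_e=O(\varepsilon\log K+\Delta)$.

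Conversely, let $K$ be a sufficiently large power of two, $\delta\le1/K$ and $R\le\log K$. There is a $1$-differentially private aggregator with $b=\log K$ for which every $\delta$-secure $R$-round mechanism uploads $\Omega(K^{1/R})$ bits per client.

Take $\delta=1/K$ and $\varepsilon=1$. Together with Theorem 4.3, this shows that $\Theta(\log K/\log\log K)$ rounds are necessary and sufficient for $\epsilon_e=\mathrm{polylog}\,K$ over all such aggregators.

### 5.2 Secret Sharing Mechanism

Consider the aggregator that releases the multiset of the messages. It computes an exact histogram, and it implements a shuffler.

**Theorem 5.2.** Let $K$ be sufficiently large, $b\ge2\log K$, $\delta=1/K$ and $2\le R\le\log K$. The least upload per client of a $\delta$-secure $R$-round mechanism for this aggregator is
$$\Omega\big(bK^{1/R}\big)\qquad\text{and}\qquad O\big(R^2\,b\,K^{1/(R-1)}\big).$$

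So three rounds already bring the $\Theta(Kb)$ cost of [3] down to $O(\sqrt K\,b)$.

### 5.3 Compression Mechanism

Now let $D_k\in[-1,1]^m$. The *error* of an estimate $\hat\mu$ is the worst-case value of
$$\frac1m\,\mathbb E\Big\|\hat\mu-\frac1K\sum_kD_k\Big\|_2^2 .$$
A mechanism is $\rho$-zCDP [25] if changing one client's data gives Rényi divergence at most $\alpha\rho$, for every order $\alpha>1$.

We use secret coordinate sampling as in [5]. We add Laplace noise so that the aggregator is also $\xi$-bounded with small $\xi$.

**Theorem 5.3.** Suppose that $b$ divides $m$ and that $u=m/(Kb)\le1$. There is an unprotected scheme with $b$-bit messages and error at most $3u$. Its output is $\rho$-zCDP with
$$\rho=O(b/K)=O\big(m/(K^2u)\big),$$
even given the reports of all other clients. For each $1\le T\le\lceil\log K\rceil$, it has a $\delta$-secure mechanism with $T+1$ rounds, error at most $3u+4\delta$, and
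$$\epsilon_e=O\Big(TK^{1/T}\big(\sqrt u\,b+T\log(K/\delta)\big)\Big).$$

For $u$ below a small constant and $b$ below a small constant times $m$, both parameters are optimal up to constants. Error $u$ needs $\Omega(m/(Ku))$ bits per client even without privacy [26]. It needs $\rho=\Omega(m/(K^2u))$ even with a trusted server [25]. See also [5].

**Example.** Take $m=K^{3/2}$, $b=K^{3/4}$, $T=9$ and $\delta=K^{-10}$. The error and $\rho$ are both $O(K^{-1/4})$, and $\epsilon_e/b\to0$. So, in ten rounds and against every coalition, leakage, error and relative upload overhead all tend to zero. Secure aggregation as modelled in [4] needs $\Omega(b^2)$ bits per client here.

## 6 Conclusion and Future Work

With correlated randomness and interaction, removing the trusted server costs almost nothing in privacy, utility or upload. No client has to pay for the length of the output. Interaction is essential for this, and Theorems 4.3 and 4.4 determine how much is needed to within one round.

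Several questions remain. The most important is whether keys of polynomial size suffice for federated averaging. We also do not know whether the factor $\log K$ multiplying $\xi$ is necessary, or whether the same upload is possible against malicious parties. Finally, Theorem 4.4 concerns the secure evaluation of a given aggregator. It leaves open how few rounds suffice for differentially private averaging by any method.

## Appendix A. From Security to Privacy Leakage and Utility Loss

*Proof of Lemma 3.4.* We have $\epsilon_p(V)^2=\mathrm{JS}(P_{D_k,V}\,\|\,P_{D_k}\otimes P_V)$. Put $V'=\mathrm{Sim}_C(y_C,O)$.

Average Definition 3.2 over the reports. The laws of $(D_k,V_C)$ and $(D_k,V')$ are within $\delta$, and so are the products of their marginals. Since $\sqrt{\mathrm{JS}}$ is a metric [27] and $\mathrm{JS}\le\mathrm{TV}$, we get
$$\epsilon_p(V_C)\le\epsilon_p(V')+2\sqrt\delta.$$
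Data processing gives $\epsilon_p(V')\le\epsilon_p(y_C,O)$.

The utility bound follows from $\mathrm{TV}(\hat O,O)\le\delta$. For the last claim, $V'$ is a post-processing of $(y_C,O)$, and the probability of any event differs by at most $\delta$ between $V'$ and $V_C$. ∎

## Appendix B. Analysis of Decoys and Pointers

### B.1 Proof of Lemma 4.1

Fix $y$. Let $\mu^E$ be the distribution of a sharing of a sample from $P^E_y$. For $F\subseteq[K]$, let $\mu^E|_F$ be its marginal after deleting the shares of the clients in $F$. Three facts follow from the definitions.

- **(a)** $\mu^E$ does not depend on $y_E$.
- **(b)** If $E\subseteq F$, then $\mu^E|_F\le2^{\xi|F\setminus E|}\,\mu^F|_F$.
- **(c)** If $|F|\ge j$, then $\mu^E|_F$ is the same for every $E$.

Define the polynomial
$$a(x)=\sum_{l=0}^{j-1}\binom xl(A-1)^l.$$
Its degree is less than $j$, and $a(i)=A^i$ for integers $0\le i<j$. For each $F\subseteq[K]$, define a signed measure on the shares outside $F$:
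$$\nu^F=\sum_{E\subseteq F}(-1)^{|F\setminus E|}\,a(|E|)\;\mu^E|_F.\tag{1}$$

**Large sets.** Suppose $|F|\ge j$. By (c), $\nu^F$ is a fixed distribution multiplied by the $|F|$-th finite difference of $a$ at $0$. This difference vanishes, so $\nu^F=0$.

**Small sets.** Suppose $|F|=l<j$. Keep the term $E=F$ in (1), and bound all the others using (b):
$$\nu^F\ \ge\ A^l\Big(1-\sum_{i=1}^l\binom li\big(2^\xi/A\big)^i\Big)\mu^F|_F\ =\ A^l\Big(2-\big(1+\tfrac1{2K}\big)^l\Big)\mu^F|_F\ \ge\ 0.$$
The last step uses $l\le K$ and $e^{1/2}<2$. The total mass of $\nu^F$ is
$$\sum_i\binom li(-1)^{l-i}A^i=(A-1)^l.$$

**The box.** The masses of all the $\nu^F$ sum to $a(K)$. Put $p=1/a(K)$. Let $Q_y$ be the probability distribution that flags exactly the set $F$, and gives the other parties their shares, according to the measure $p\,\nu^F$.

Since $\nu^\emptyset=\mu^\emptyset$, property 1 holds. Also
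$$a(K)\le\sum_{l<j}\big(K(A-1)\big)^l\le\big(1+K(A-1)\big)^{j-1}\le(KA)^{j-1}.$$
Property 2 follows from
$$\mathbb E\,\tau^{|F|}=p\sum_{l<j}\binom Kl\big((A-1)\tau\big)^l\le p(1+A\tau)^K\le p\,e^{KA\tau}.$$

**Non-signaling.** Delete the component of client $k$. Consider the event that the flagged set among the remaining clients is $F$, where $k\notin F$. On this event, the remaining shares have measure
$$p\big(\nu^F|_{F\cup\{k\}}+\nu^{F\cup\{k\}}\big).$$
In formula (1) for $\nu^{F\cup\{k\}}$, the terms with $k\notin E$ sum to $-\nu^F|_{F\cup\{k\}}$. The measure therefore equals
$$p\sum_{E\subseteq F}(-1)^{|F\setminus E|}\,a(|E|+1)\;\mu^{E\cup\{k\}}|_{F\cup\{k\}}.$$
By (a), this does not depend on $y_k$. ∎

### B.2 Proof of Lemma 4.2

**Part 1.** Define $P'^{E}_z(i)\propto\tau^{|F_i\setminus E|}$. This distribution does not depend on the columns of the clients in $E$.

Adding $k$ to $E$ multiplies each weight by $1$ or $1/\tau$. So no weight decreases, and the normalizing sum grows by a factor of at most $1/\tau$. Hence $P'^E_z\le\tau^{-1}P'^{E\cup\{k\}}_z$. Finally, $\tau^{-1}=2^\xi\cdot4K^2/\eta$.

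**Part 2.** Put $S=\sum_{i'}\tau^{|F_{i'}|}$. Relative to $Q_y^{\otimes N}$ times counting measure, the selected distribution has density $\tau^{|F_i|}/S$. By property 1 of Lemma 4.1, the planted distribution has density $\mathbf 1[F_i=\emptyset]/(Np)$. Their distance is therefore
$$\mathbb E_{\rm planted}\Big(1-\frac{Np}{S}\Big)^+\le\frac{\mathbb E_{\rm planted}(S-Np)^+}{Np}.$$

Under the planted distribution, $S=1+S'$, where $S'$ is a sum of $N-1$ independent variables in $[0,1]$. By property 2,
$$\mathbb ES'\le Np\,e^{\eta/2}\le Np(1+\eta),\qquad\operatorname{Var}S'\le\mathbb ES'\le2Np.$$
So the distance is at most
$$\frac{1+\eta Np+\sqrt{2Np}}{Np}\le\eta^2+\eta+\sqrt2\,\eta\le4\eta.\qquad∎$$

## Appendix C. Proof of the Free Lunch Theorem

### C.1 The Levels

Put $q=\lceil K^{1/T}\rceil\ge2$ and $\eta=\delta/(4T)$, so that $\lambda=\log(4K^2/\eta)$. Set $j_0=K+1$. For $1\le r\le T$, set
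$$j_r=\min\{q^{T-r},K\},\qquad\ell_r=\lfloor q(\xi+r\lambda)+2\lambda\rfloor.$$
Then $j_T=1$, $\ j_r-1\le qj_{r+1}$ and $2^{\ell_r}\ge K$. Put $N_r=2^{j_{r+1}\ell_{r+1}}$ for $r<T$, and $N_T=1$.

We define aggregators $P^{(r)}$ and boxes $Q^{(r)}$ for $0\le r\le T$ as follows.

- $P^{(0)}=P$. Its output is shared with gap $K+1$.
- $Q^{(r)}$ is the box of Lemma 4.1 for $P^{(r)}$, with bound $\xi_r=\xi+r\lambda$ and gap $j_r$. Write $A_r$ and $p_r$ for its parameters.
- For $r<T$, $P^{(r+1)}$ is the selector of Lemma 4.2 for a list of $N_r$ entries of $Q^{(r)}$. We identify its output set $[N_r]$ with $\mathbb F_{2^{\ell_{r+1}}}^{\,j_{r+1}}$, and share the output with gap $j_{r+1}$.

By Lemma 4.2 and induction, $P^{(r)}$ is $\xi_r$-bounded. The lists are long enough for that lemma. Indeed, $\log(KA_r)\le\xi+(r+1)\lambda$, and so
$$\log N_r\ge j_{r+1}\big(q\log(KA_r)+2\log(1/\eta)\big)\ge(j_r-1)\log(KA_r)+2\log(1/\eta)\ge\log\frac1{p_r\eta^2}.$$
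Since $j_T=1$, we have $p_T=1$. Thus $Q^{(T)}$ never flags anyone.

A **cell for $y$** is a sequence of lists $z^{(0)},\dots,z^{(T)}$, generated in order. Put $z^{(-1)}=y$. The list $z^{(r)}$ has $N_r$ independent entries from $Q^{(r)}$, evaluated at the clients' columns of $z^{(r-1)}$.

Each box is non-signaling. So, given the earlier lists, the law of the columns of $C\cup\{0\}$ at one level depends only on the columns of $C$ at the previous level. By induction:

> **(∗)** The joint law of the columns of $C\cup\{0\}$ in a cell for $y$ depends only on $y_C$.

### C.2 The Protocol

**Setup.** The dealer draws the seeds $\sigma_k$ and independent uniform masks $\pi_k\in\{0,1\}^b$. For every $v\in(\{0,1\}^b)^K$, it draws an independent cell for the reports $(\sigma_k,v_k\oplus\pi_k)_{k\in[K]}$. Client $k$ receives $\sigma_k$, $\pi_k$ and its columns of all cells. The server receives its own columns of all cells.

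**First round.** Client $k$ uploads $v_k^*=w_k\oplus\pi_k$. The server broadcasts $v^*$. From now on everyone uses the cell at $v^*$, which is a cell for the true reports $y$. Put $o_{T+1}=1$.

**Remaining rounds.** For $r=T,T-1,\dots,1$, each client uploads its component of entry $o_{r+1}$ of $z^{(r)}$. A flagged client uploads zero. The server applies the Vandermonde matrix to obtain $o_r$, and broadcasts it.

**Output.** The server outputs its own component $o_0$ of entry $o_1$ of $z^{(0)}$.

There are $T+1$ rounds. The extra upload of each client is
$$\epsilon_e=\sum_{r=1}^T\ell_r\le qT\xi+q\lambda\frac{T(T+1)}2+2T\lambda\le qT(\xi+2T\lambda).$$
The broadcasts have total length $Kb+\sum_rj_r\ell_r\le K(b+\epsilon_e)$. There are $2^{Kb}$ cells, each with $T+1$ lists of at most $2^{K\epsilon_e}$ entries.

### C.3 Security

Fix $C$ and $y$, and condition on all the masks. The cells are then independent.

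**The cell at $v^*$.** For $0\le r\le T$, define an experiment $G_r$ in three steps.

1. Generate $z^{(0)},\dots,z^{(r-1)}$ as the dealer does.
2. Draw $o_r$ from $P^{(r)}$ evaluated at $z^{(r-1)}$. Obtain $o_{r-1},\dots,o_0$ by opening entries as in the protocol.
3. For $t=r,\dots,T$, draw $o_{t+1}$ uniformly from $[N_t]$. Let entry $o_{t+1}$ of $z^{(t)}$ be a fresh sharing of $o_t$. Draw its other entries independently from $Q^{(t)}$ evaluated at $z^{(t-1)}$.

Since $N_T=p_T=1$, the experiment $G_T$ is the real execution.

Compare $G_{r+1}$ with $G_r$. The lists below level $r$ have the same law in both. Given these lists, the pair $(z^{(r)},o_{r+1})$ has the selected law in $G_{r+1}$ and the planted law in $G_r$. In both experiments, everything else is generated from these variables by the same rule. By Lemma 4.2, the two experiments are within distance $4\eta$. Hence
$$\mathrm{TV}(G_T,G_0)\le4T\eta=\delta.$$

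In $G_0$, the output $o_0$ has law exactly $P_y$. The pointers $o_1,\dots,o_T$ are independent and uniform. The opened entries are fresh sharings of $o_0,\dots,o_T$. By non-signaling, the components held by $C\cup\{0\}$ in every other entry can be sampled from the columns of $C$ at the previous level. So the coalition's columns of this cell, and all messages after the first round, can be sampled from $(y_C,o_0)$.

**The other cells.** By (∗), the coalition's columns of each cell $v\ne v^*$ can be sampled exactly from the seeds and masks of $C$.

**The simulator.** Replace $G_T$ by $G_0$. The law of the view and the output now depends on the masks outside $C$ only through the strings $v_k^*$, $k\notin C$. These strings are uniform and independent of the masks of $C$.

Accordingly, $\mathrm{Sim}_C(y_C,O)$ draws $\pi_C$ and $(v^*_k)_{k\notin C}$ uniformly. It sets $v_k^*=w_k\oplus\pi_k$ for $k\in C$, and samples the rest as above with $o_0=O$. This proves $\delta$-security. Lemma 3.4 gives the bounds on $\epsilon_p$ and $\epsilon_u$. ∎

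## Appendix D. Lower Bound for Efficiency Reduction

We use a standard continuity estimate.

**Lemma D.1.** Suppose that two laws of $(X,X')$ are within total variation distance $\theta\le1/2$, and that $X$ takes at most $2^n$ values. Then their values of $H(X|X')$ differ by at most $\theta n+h(\theta)$.

*Proof.* Write both laws as mixtures having a common component of weight $1-\theta$. Let $H_*$ be the conditional entropy under that component. Conditioning on the mixture indicator shows that both conditional entropies lie in
$$[(1-\theta)H_*,\ (1-\theta)H_*+\theta n+h(\theta)].\qquad∎$$

*Proof of Theorem 4.4.* Put $q=\lfloor K^{1/R}\rfloor$ and $\gamma=2\delta b+h(2\delta)$. Let $b_{k,r}$ be the length of the upload of client $k$ in round $r$.

Fix a chain $S_0\subseteq\dots\subseteq S_R\subseteq[K]$ with $|S_r|=q^r$. Let $\mathcal V_r$ consist of the server's key, the keys and reports of all clients outside $S_r$, and all uploads in the first $r$ rounds. Define
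$$\varphi_r=q^{-r}\,I(Y_{S_r};\mathcal V_r).$$

**The two ends.** The keys are independent of the reports, so $\varphi_0=0$.

By independence and symmetry, the terms of
$$I(Y;O)=\sum_kI(Y_k;O\mid Y_1,\dots,Y_{k-1})$$
are nondecreasing in $k$. Summing the last $q^R$ terms and using symmetry gives
$$I\big(Y_{S_R};\,O,Y_{[K]\setminus S_R}\big)\ge q^R\,I(Y;O)/K.$$
The laws of $(Y,O)$ and $(Y,\hat O)$ are within $\delta$, and $\mathcal V_R$ determines $\hat O$. Lemma D.1 therefore gives $\varphi_R\ge I(Y;O)/K-\gamma$.

**Removing a round.** Fix $r\ge1$, and write $S=S_r$ and $S'=S_{r-1}$. Let $X$ be $\mathcal V_r$ with the round-$r$ uploads of $S'$ deleted. Then
$$I(Y_S;\mathcal V_r)\le I(Y_S;X)+\sum_{k\in S'}b_{k,r}.\tag{2}$$

Partition $S$ into $q$ blocks of size $q^{r-1}$, one of which is $S'$. By the chain rule and independence,
$$I(Y_S;X)\le\sum_{\text{blocks }B}I\big(Y_B;\,X,Y_{S\setminus B}\big).\tag{3}$$

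The variable $X$ is part of the view of the coalition $[K]\setminus S$. Permuting the reports within $S$ changes neither that coalition's reports nor $P_y$. By security, it changes the law of $X$ by at most $2\delta$.

Apply this to the permutation that swaps $B$ and $S'$. Since $Y$ is exchangeable, Lemma D.1 bounds each term of (3) by
$$I\big(Y_{S'};\,X,Y_{S\setminus S'}\big)+q^{r-1}\gamma.$$

Now $(X,Y_{S\setminus S'})$ is a function of $\mathcal V_{r-1}$. Indeed, the round-$r$ upload of a client outside $S'$ is determined by its key, its report, the server's key and the earlier uploads. Combining (2) and (3), and dividing by $q^r$, we obtain
$$\varphi_r\le\varphi_{r-1}+\gamma+q^{-r}\sum_{k\in S_{r-1}}b_{k,r}.$$

**Summation.** Sum over $r$, and average over a uniformly random chain. Each client lies in $S_{r-1}$ with probability $q^{r-1}/K$. Hence
$$\frac{I(Y;O)}K-\gamma\ \le\ R\gamma+\frac1{qK}\sum_{k,r}b_{k,r}\ =\ R\gamma+\frac{b+\epsilon_e}{q}.\qquad∎$$

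## Appendix E. Analysis for the Applications

### E.1 Randomization

*Proof of Theorem 5.1.* The upper bound is Theorem 4.3 with $\xi=\varepsilon\log e$.

For the lower bound, let the reports be uniform in $[K]$. Let $O$ be their histogram, with independent Laplace noise of scale 2 added to each bin. This aggregator is symmetric and $1$-differentially private.

Let $Y_1'$ be an independent copy of $Y_1$. The bin values $O(Y_1)$ and $O(Y_1')$ have bounded second moments. Their means differ by $1-1/K$. By Cauchy–Schwarz, the laws of $(Y_1,O)$ and $(Y_1',O)$ are at total variation distance $\Omega(1)$.

Pinsker's inequality gives $I(Y_1;O)=\Omega(1)$. By independence,
$$I(Y;O)\ge\sum_kI(Y_k;O)=\Omega(K).$$
Now apply Theorem 4.4, whose error term is $O(\log^2K/K)$. ∎

### E.2 Secret Sharing

*Proof of Theorem 5.2.* For the upper bound, apply Theorem 4.3 with $\xi=b$ and $T=R-1$. Here $\lambda=O(\log K)=O(b)$.

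For the lower bound, take uniform reports. Given their multiset, at most $K!$ orderings remain, so
$$I(Y;O)\ge Kb-\log K!\ge Kb/2.$$
For large $K$, the error term in Theorem 4.4 is at most $b/4$. ∎

### E.3 Compression

*Proof of Theorem 5.3.* Split the coordinates into $b$ blocks of size $B=m/b$, and put $a=\sqrt u=\sqrt{B/K}\le1$.

The seed of client $k$ selects one uniform coordinate $c$ from each block, independently. For each selected $c$, the client sends an independent random sign with mean $D_k(c)$. The aggregator adds all signs at their coordinates. It then adds independent noise of density $\frac a2e^{-a|x|}$ to every coordinate, multiplies by $B/K$, and clips to $[-1,1]^m$.

**Error.** A client's contribution to coordinate $c$ has mean $D_k(c)/B$ and second moment $1/B$. Before clipping, the estimate is therefore unbiased, with variance at most
$$(B/K)^2\,(K/B+2/a^2)=3u$$
per coordinate. Clipping cannot increase the error. A $\delta$-secure mechanism adds at most $4\delta$.

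**Efficiency.** Let $P_y^E$ omit the contributions of the clients in $E$. A single contribution has $\ell_1$ norm $b$, so omitting it changes the density before clipping by a factor of at most $e^{ab}$. Thus the aggregator is $(\sqrt u\,b\log e)$-bounded, and Theorem 4.3 gives the stated $\epsilon_e$.

**Privacy.** Condition on the reports of the other clients, and subtract their contributions from the noisy sum. The blocks are then independent, so consider one block.

Let $\mathbb P_0$ be the law of the noise alone. For two values of $D_k$, the laws $\mathbb P$ and $\mathbb P'$ of the block have densities
$$f=\frac1B\sum_cf_c,\qquad f'=\frac1B\sum_cf'_c$$
relative to $\mathbb P_0$. Each of $f_c$ and $f'_c$ depends only on coordinate $c$, lies in $[e^{-a},e^a]$, and has mean 1 under $\mathbb P_0$. Hoeffding's lemma gives
$$\mathbb E_0\cosh\big(t(f-f')\big)\le\exp\big(2t^2\sinh^2(a)/B\big).$$

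Put $g=f/f'-1$. Then $\mathbb E_{\mathbb P'}g=0$ and $|g|\le e^a|f-f'|$. Also $e^x-1-x\le2(\cosh x-1)$ for all real $x$. For $\alpha>1$, it follows that
$$\begin{aligned}
\mathbb E_{\mathbb P'}(f/f')^\alpha&\le\mathbb E_{\mathbb P'}e^{\alpha g}\\
&\le1+2e^a\Big(\mathbb E_0\cosh\big(\alpha e^a(f-f')\big)-1\Big)\\
&\le\exp\big(4e^{3a}\alpha^2\sinh^2(a)/B\big).
\end{aligned}$$
The last step uses $1+c(e^x-1)\le e^{cx}$ for $c\ge1$ and $x\ge0$.

Multiply over the $b$ blocks, and use $a\le1$ and $a^2/B=1/K$. The Rényi divergence of order $\alpha$ is then
$$O\Big(\frac{\alpha^2}{\alpha-1}\cdot\frac bK\Big).$$
This is $O(\alpha b/K)$ for $\alpha\ge2$. Monotonicity in the order covers $1<\alpha<2$. ∎
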